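# Multifidelity Proper Orthogonal Decomposition at the Cost of a Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the snapshot cost of the proper orthogonal decomposition (POD) for an arbitrary hierarchy of models with known costs and error bounds. Let $W(\varepsilon)$ be the cost at which multilevel Monte Carlo estimates the mean state to accuracy $\varepsilon$. We prove that an $r$-dimensional space whose root mean square projection error is within $O(\varepsilon)$ of the optimum costs $rW(\varepsilon)$, and that no adaptive algorithm does better in the worst case. All constants are universal, and no spectral gap is assumed. We then remove the factor $r$. If the model errors have Kolmogorov widths $O(k^{-s})$ with $s>1/2$, then $O(r^{1/(2s)}\log(1/\varepsilon))$ spare modes reduce the cost to $O(W(\varepsilon))$. The threshold $1/2$ is sharp. When a solve of accuracy $\varepsilon$ costs $\varepsilon^{-\gamma}$ with $\gamma>2$, the snapshots for a near-optimal basis of any dimension therefore cost a constant number of high-fidelity solves. The method shrinks each snapshot within its error bound before forming control variates. It also gives a positive semi-definite second-moment estimator of optimal cost in the Bures–Wasserstein distance. Scalar control variate weights cannot attain these costs, even when fitted to the data.

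## 1 Introduction

We determine how much snapshot computation a POD basis requires when models of several fidelities are available. POD seeks the $r$-dimensional space that best approximates a random state in mean square. Computed from one model, it needs at least $r$ solves, and many more if some features of the state occur rarely. Aretz and Willcox [1] introduced multifidelity POD (MFPOD), which adds cheap low-fidelity snapshots through control variates. In their experiments, two high-fidelity snapshots support a basis with many more than two useful modes. Their analysis proves convergence for large budgets and leaves budget allocation open. It does not say how much a model hierarchy can save, or when the high-fidelity effort can be independent of $r$.

For expectations, multilevel and multifidelity Monte Carlo methods answer the corresponding questions [10, 12, 19]. These methods extend to covariance operators, with errors measured in Hilbert–Schmidt, operator or Sobolev norms [8, 11, 14]. Variants use matrix weights [7] or preserve definiteness [16, 17]. Norm bounds are inefficient for POD. A Hilbert–Schmidt error $h$ bounds the excess *squared* projection error by $\sqrt{2r}\,h$, so accuracy $\varepsilon$ calls for $h\approx\varepsilon^2/\sqrt r$. Sharper bounds on the projection error are known for a single model [21].

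Our approach changes the snapshots that enter the control variates. Each snapshot is replaced by the point of its error ball that is smallest in a norm defined by the current POD estimate. This is Morozov's discrepancy principle [18], used here to reduce variance. The norm is refined over a sequence of tolerances, in the spirit of continuation multilevel Monte Carlo [6] and recursive covariance preconditioning [13]. To remove the dependence on $r$, we first deflate a few greedily selected model differences. Bases of model differences are also used by Viswanathan and Farhat [24], and greedy selection from random samples is studied in [5].

Our contribution is a complexity theory for multifidelity POD. We prove matching upper and lower bounds for every hierarchy, without logarithmic losses. We identify the width exponent above which POD costs no more than a mean. We also show that scalar control variates lose a power of $\varepsilon$. Multilevel polynomial surrogates can reach the cost of a few fine solves as well [22, 25], but they use smooth dependence on known parametric coordinates. Our methods use only independent random snapshots, and assume nothing about the parameter distribution or the smoothness of the parameter dependence.

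Section 2 formulates the problem and the cost function, and Section 3 gives the algorithms. Section 4 states the results, which Section 5 evaluates for two types of hierarchy. Section 6 concludes. The proofs are collected in Appendix A.

## 2 Multifidelity POD with shrunken snapshots

### 2.1 Proper orthogonal decomposition

Let $H$ be a real separable Hilbert space, and let $u_0(\theta)\in H$ be the high-fidelity state at a parameter $\theta\sim\mu$. We write $a\otimes b$ for the operator $v\mapsto(b,v)a$, and $\Pi_V$ for the orthogonal projection onto $V$. Define
$$
\mathcal C=\mathbb E[u_0\otimes u_0],\qquad
\mathcal J(V)=\mathbb E\|u_0-\Pi_Vu_0\|^2,\qquad
e(V)=\mathcal J(V)^{1/2},\qquad
e_r=\min_{\dim V\le r}e(V).
$$
We measure accuracy by $e(V)-e_r$, which has the same units as a model error.

To assess modes and eigenvalues together, we use the Bures–Wasserstein distance between positive semi-definite trace-class operators,
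$$
\mathsf B(A,A')^2=\operatorname{tr}A+\operatorname{tr}A'-2\operatorname{tr}\big(A^{1/2}A'A^{1/2}\big)^{1/2}.
$$
It is a metric with the following standard properties [9, 15, 20].

- **(B1)** $\mathsf B(\mathbb E[x\otimes x],\mathbb E[y\otimes y])^2\le\mathbb E\|x-y\|^2$ for square-integrable random vectors $x,y$.
- **(B2)** $\mathsf B(UU^*,TT^*)\le\|U-T\|_{\rm HS}$. If $S$ has finite rank, some $U$ with $UU^*=A$ satisfies $\|U-S^{1/2}\|_{\rm HS}=\mathsf B(S,A)$.
- **(B3)** $\mathsf B(A,A')^2\le\|A-A'\|_1$, where $\|\cdot\|_1$ is the trace norm.

If the range of $S$ lies in $V$, the definition gives
$$
\mathsf B(S,A)^2=\operatorname{tr}\big((I-\Pi_V)A\big)+\mathsf B(S,\Pi_VA\Pi_V)^2. \tag{1}
$$
Hence $e_r$ is also the distance from $\mathcal C$ to the positive semi-definite operators of rank at most $r$.

### 2.2 Model hierarchy

The models $u_0,\dots,u_L$ have costs $c_0\ge\dots\ge c_L>0$. We append the model $u_{L+1}=0$ with cost $c_{L+1}=0$. Given known numbers $0=\Delta_0<\Delta_1<\dots<\Delta_{L+1}$, the models are *admissible* if
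$$
\|u_\ell(\theta)-u_0(\theta)\|\le\Delta_\ell\qquad\text{for all }\theta\text{ and }0\le\ell\le L+1. \tag{2}
$$
We rescale so that $\Delta_{L+1}=1$. Define
$$
c(t)=\min\{c_\ell:\Delta_\ell\le t\},\qquad
W(\varepsilon)=\frac1{\varepsilon^2}\left(\int_0^1\sqrt{c(\max\{t,\varepsilon\})}\,dt\right)^2. \tag{3}
$$

Fix $0<\varepsilon\le1/2$, and let $n$ be the integer with $\varepsilon\le2^{-n}<2\varepsilon$. For $0\le j\le n$, let $x_j$ be the model of largest index with $\Delta_\ell\le2^{-j}$, and let $b_j$ be its cost. Then $x_0=0$. Since $c$ is nonincreasing,
$$
\Gamma:=\sum_{j=1}^n2^{-j}\sqrt{b_j}\le2\varepsilon\sqrt{W(\varepsilon)}. \tag{4}
$$
The quantity $\varepsilon^{-2}\Gamma^2$ is the usual multilevel Monte Carlo cost for estimating $\mathbb E u_0$ to accuracy $O(\varepsilon)$ [10], and $W(\varepsilon)$ is its integral form.

**Remark 1.** Suppose that (2) holds with $\Delta_\ell\,g(\theta)$ on the right, for a known $g>0$ with $\mathbb Eg^2=1$. Sampling from $g^2\mu$ and dividing all snapshots by $g$ restores (2), and leaves $\mathcal C$ and $\mathcal J$ unchanged.

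### 2.3 Shrunken cost function

Consider a low-fidelity model $u_1=u_0+y$. A control variate with unit weight averages
$$
u_1\otimes u_1-u_0\otimes u_0=u_0\otimes y+y\otimes u_0+y\otimes y
$$
over $m$ samples. The last term fluctuates by up to $\Delta_1^2/\sqrt m$, even in directions where $u_0$ has no energy. These fluctuations create negative eigenvalues and spurious modes.

To suppress them, let $\Sigma$ be a bounded, self-adjoint, coercive operator, and define the *shrunken snapshots*
$$
w_j(\theta)=\operatorname*{arg\,min}\big\{\|\Sigma^{-1/2}w\|:\ \|w-x_j(\theta)\|\le2^{-j}\big\}. \tag{5}
$$
The unknown state $u_0(\theta)$ is feasible in (5). Therefore $w_0=0$ and
$$
\|w_j-u_0\|\le2^{1-j},\qquad \|\Sigma^{-1/2}w_j\|\le\|\Sigma^{-1/2}u_0\|. \tag{6}
$$
Shrinking at most doubles the error bound, and it limits the energy in directions where $\Sigma$ is small.

For a finest level $q$ and independent samples $\theta_{j,i}\sim\mu$, set
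$$
\widehat{\mathcal C}=\sum_{j=1}^q\frac1{m_j}\sum_{i=1}^{m_j}\big(w_j\otimes w_j-w_{j-1}\otimes w_{j-1}\big)(\theta_{j,i}),
\qquad
\widehat{\mathcal J}(V)=\operatorname{tr}\big((I-\Pi_V)\widehat{\mathcal C}\big). \tag{7}
$$
As in [1], minimizing $\widehat{\mathcal J}$ is an eigenvalue problem. A minimizer over $\dim V\le r$ is spanned by the eigenfunctions for the $r$ largest eigenvalues of $\widehat{\mathcal C}$, omitting those that are not positive. We call it the *leading space*, and we write $\hat e(V)=\max\{\widehat{\mathcal J}(V),0\}^{1/2}$.

## 3 Algorithms

### 3.1 Shrunken MFPOD

A good choice of $\Sigma$ requires an estimate of $\mathcal C$. Algorithm 1 obtains one by halving the tolerance repeatedly. The number $C_0$ is a sufficiently large universal constant. For $\varepsilon>1/2$ the algorithm takes no samples and returns $V=\{0\}$, $S=0$ and $\hat e=0$.

> **Algorithm 1: Shrunken MFPOD**
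>
> **Input:** dimension $r$, tolerance $\varepsilon$.
>
> Set $S\leftarrow0$ and $\sigma\leftarrow0$. For $q=1,\dots,n$:
>
> 1. Set $t\leftarrow2^{-q}$, $\rho\leftarrow\sigma+20t$ and $\Sigma\leftarrow S+(\rho^2/r)I$.
> 2. For $j=1,\dots,q$, draw $m_j=\lceil C_0\,r\,2^{q+n-j}\,\Gamma/\sqrt{b_j}\rceil$ new parameters, and evaluate $x_j$ and $x_{j-1}$ at them.
> 3. Shrink the snapshots by (5), and compute the leading space $V$ of (7).
> 4. Set $S\leftarrow\Pi_V\widehat{\mathcal C}\,\Pi_V$ and $\sigma\leftarrow\hat e(V)$.
>
> **Return** $V$, $S$ and $\hat e$.

The operator $S$ is positive semi-definite and has rank at most $r$.

### 3.2 Deflation of model differences

Let $d_k(K)=\inf_{\dim Y\le k}\sup_{y\in K}\operatorname{dist}(y,Y)$ denote the Kolmogorov width of a set $K\subset H$. Suppose that, for some $s>0$, $M\ge1$ and $\ell_*\in\{1,\dots,L+1\}$,
$$
d_k\big(\{u_\ell(\theta)-u_0(\theta)\}_\theta\big)\le M\Delta_\ell\,(k+1)^{-s}\qquad\text{for }k\ge0,\ \ell\le\ell_*. \tag{8}
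$$
The approximating spaces need not be known. If $\ell_*\le L$, the condition does not restrict the widths of the solution manifold itself.

Algorithm 2 projects out a few model differences on each level. Apart from a remainder that is small in mean square, this divides the error bounds by a multiple of $\sqrt r$. The constants $C_1,C_2\ge1$ depend only on $s$ and $M$.

> **Algorithm 2: Deflated MFPOD**
>
> **Input:** $r$, $\varepsilon$, and the constants in (8), with $s>1/2$.
>
> 1. Define $x_j$, $b_j$ and $\Gamma$ as in Section 2.2, using only $u_0,\dots,u_{\ell_*}$. Thus $x_0=u_{\ell_*}$. Set $y_j=x_j-x_{j-1}$, $k=\lceil r^{1/(2s)}\rceil$ and $\kappa=C_1r^{-1/2}$.
> 2. For $j=1,\dots,n$, draw $N_j=\lceil\nu_j\rceil$ samples of $y_j$, where $\nu_j=C_2\varepsilon^{-2}2^{-j}\Gamma/\sqrt{b_j}$. Select $\min\{k,N_j\}$ of them greedily, each time taking the remaining sample farthest from the span of those already selected. Break ties by independent uniform labels.
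> 3. Let $E$ be the span of all selected samples, and let $Q=I-\Pi_E$. Define the models
> $$x_j'=Qx_0+\sum_{i=1}^jQy_i\,\mathbf 1\{\|Qy_i\|\le\kappa2^{-i}\},\qquad 0\le j\le n.$$
> 4. Run Algorithm 1 with dimension $r$ and absolute tolerance $\varepsilon$ on these models, rescaled as in Section 2.2. The high-fidelity model is $x_n'$, and $x_j'$ has error bound $\kappa2^{-j}$ for $j<n$. The zero model has error bound $\kappa$ if $x_0=0$, and $2+\kappa$ otherwise. Call the resulting space $V'$.
>
> **Return** $V=V'+E$.

### 3.3 Computational cost

In both algorithms the sample sizes are deterministic and all parameters are independent draws from $\mu$. All model evaluations can therefore run in a single parallel batch.

The solution of (5) is zero if $\|x_j\|\le2^{-j}$. Otherwise it equals $\Sigma(\Sigma+\lambda I)^{-1}x_j$, where $\lambda>0$ makes the constraint active. Since $\Sigma$ is a rank-$r$ update of a multiple of the identity, this takes $O(r)$ vector operations and one scalar root search. The eigenvalue problems have the same low-rank structure as in [1]. As in the budget used there, *cost* below means the total cost of the model evaluations.

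## 4 Analysis

We first determine the cost of POD under the error bounds (2) alone. We then show when the factor $r$ can be removed, and finally compare with scalar control variates.

**Theorem 1.** *For all admissible models, $r\ge1$ and $\varepsilon>0$, Algorithm 1 costs at most $CrW(\varepsilon)$, where $C$ is universal. With probability at least $9/10$,*
$$
\sup_{\dim Y\le r}|\hat e(Y)-e(Y)|\le5\varepsilon
\qquad\text{and}\qquad
e(V)\le\mathsf B(S,\mathcal C)\le e_r+10\varepsilon. \tag{9}
$$

*Proof.* See Appendix A.1.

The first bound rules out overfitting, because the estimated error is accurate for all candidate spaces at once. In particular, the first $r'$ modes have error at most $e_{r'}+10\varepsilon$ for every $r'\le r$, and $\hat e$ can be used to choose the reduced dimension. The second bound controls the estimated eigenvalues together with the modes. The constants do not depend on $H$, $\mu$, the number of models or the spectrum of $\mathcal C$.

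For the lower bounds, let $\mu$ be uniform on $[0,1]$. An *algorithm* may choose pairs $(\ell,\theta)$ adaptively and at random, and observes $u_\ell(\theta)$ at the price $c_\ell$. Its cost is the largest total price that it can pay.

**Theorem 2.** *Fix any costs and error bounds, and let $0<\varepsilon<1$ and $\dim H\ge2r$. Consider an algorithm of cost at most $10^{-4}\,rW(\varepsilon)$ that returns a space $V$ with $\dim V\le r$. There are admissible models for which*
$$
e(V)>e_r+\varepsilon/400
$$
*with probability at least $2/5$.*

*Proof.* See Appendix A.2.

Thus the budget allocation in Algorithm 1 is optimal for every hierarchy, up to universal factors in cost and accuracy. Adaptive selection of parameters does not improve the worst case. The same holds for estimating the whole second-moment matrix.

**Corollary 1.** *Let $H=\mathbb R^N$ with $N\ge2$, and let $0<\varepsilon<1$. At cost $CNW(\varepsilon)$, one can compute $S\succeq0$ with $\mathsf B(S,\mathcal C)\le10\varepsilon$ with probability at least $9/10$. No algorithm of cost $10^{-4}\lfloor N/2\rfloor W(\varepsilon)$ achieves $\mathsf B(S,\mathcal C)\le\varepsilon/800$ with probability above $3/5$ for all admissible models.*

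*Proof.* For the first claim, take $r=N$ in Theorem 1. For the second, (B2) shows that $A\mapsto\operatorname{tr}((I-\Pi_Y)A)^{1/2}$ is 1-Lipschitz for $\mathsf B$. The leading space of $S$ therefore has error at most $e_r+2\mathsf B(S,\mathcal C)$. Apply Theorem 2 with $r=\lfloor N/2\rfloor$. ∎

The next theorem removes the factor $r$ from the cost of the accurate models.

**Theorem 3.** *Let the models be admissible and satisfy (8) with $s>1/2$. For $r\ge1$ and $0<\varepsilon\le1/2$, Algorithm 2 costs at most*
$$
C_{s,M}\big(W(\varepsilon)+r\,c_{\ell_*}\varepsilon^{-2}\big).
$$
*It returns a space with*
$$
\dim V\le r+\lceil r^{1/(2s)}\rceil\min\{\ell_*,\log_2(1/\varepsilon)\},
$$
*and $e(V)\le e_r+16\varepsilon$ with probability at least $4/5$. If $\ell_*=L+1$, the cost is at most $C_{s,M}W(\varepsilon)$ for every $r$.*

*Proof.* See Appendix A.3.

The benchmark is the true optimum $e_r$, which may be far smaller than any bound implied by (8). If $1/\varepsilon$ grows at most polynomially in $r$, then $\dim V=(1+o(1))r$. The following proposition shows that the condition $s>1/2$ is needed, however many spare modes are allowed.

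**Proposition 1.** *Let $\dim H=\infty$, $s>0$, $r,N\ge1$ and $A_r=\sum_{i=1}^ri^{-2s}$. Let $\varepsilon,t\in(0,1)$ satisfy $t^2A_r\ge r\varepsilon^2$. Consider an algorithm of cost at most*
$$
\frac{A_r\,t^2c(t)}{8\varepsilon^2}
$$
*that returns a space of dimension at most $N$. There are admissible models with $e_r=0$, satisfying (8) with $M=1$ and $\ell_*=L+1$, for which $e(V)>\varepsilon/2$ with probability at least $2/5$.*

*Proof.* See Appendix A.2.

The sums $A_r$ are bounded exactly when $s>1/2$.

We finally consider the MFPOD operator of [1]. For fixed sample sizes $m_0<\dots<m_L$ and shared independent samples $\theta_i$, it is
$$
\mathcal C_{\rm mf}=\frac1{m_0}\sum_{i\le m_0}(u_0\otimes u_0)(\theta_i)+\sum_{\ell=1}^L\alpha_\ell\sum_ia_{\ell i}\,(u_\ell\otimes u_\ell)(\theta_i),
\qquad
a_{\ell i}=\frac{\mathbf 1\{i\le m_\ell\}}{m_\ell}-\frac{\mathbf 1\{i\le m_{\ell-1}\}}{m_{\ell-1}}.
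$$
The modes are its eigenfunctions with nonzero eigenvalues. They are ranked after each negative eigenvalue has been replaced by the high-fidelity sample energy of its mode.

**Proposition 2.** *There is a universal constant $K$ with the following property. Suppose that $\Delta_{\ell+1}\ge2\Delta_\ell$ for $1\le\ell<L$, that $\dim H\ge2L+1$, and that $K\sqrt\varepsilon<1$. There are admissible models with $e_1=0$ such that, whenever*
$$
\sum_\ell m_\ell c_\ell\le\frac{c(K\sqrt\varepsilon)}{10\,\varepsilon^2},
$$
*the following holds with probability at least $4/5$. For all weights $\alpha\in\mathbb R^L$ simultaneously, the MFPOD space for $r=1$ has $e(V)\ge\varepsilon/2$.*

*Proof.* See Appendix A.4.

Scalar weights therefore require the cost of order $\varepsilon^{-2}$ solves of accuracy $\sqrt\varepsilon$. The model errors in this example lie in two-dimensional spaces, so (8) holds for every $s$ with $M=2^s$.

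## 5 Examples

### 5.1 Mesh hierarchies

Let $\Delta_\ell=2^{\ell-L-1}$ for $\ell\ge1$, and let $c_\ell=2^{\gamma(L+1-\ell)}$ for $\ell\le L$, where $\gamma>0$. Take $\varepsilon=2^{-L-1}$, so that one high-fidelity solve costs $\varepsilon^{-\gamma}$. Then
$$
W(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-2},&\gamma<2,\\
\varepsilon^{-2}\log^2(1/\varepsilon),&\gamma=2,\\
\varepsilon^{-\gamma},&\gamma>2.
\end{cases}
$$
The table lists worst-case costs for reaching error $e_r+O(\varepsilon)$. The first two rows follow from Proposition 2, applied with a constant multiple of $\varepsilon$ to the models that the method uses. The value $\gamma=3$ corresponds to linear finite elements in three dimensions, with errors in the energy norm and a solver of linear complexity.

| Method | General $\gamma$ | $\gamma=3$ |
|---|---|---|
| High-fidelity POD, $r=1$ | $\gtrsim\varepsilon^{-2-\gamma}$ | $\gtrsim\varepsilon^{-5}$ |
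| MFPOD [1] with any weights, $r=1$ | $\gtrsim\varepsilon^{-2-\gamma/2}$ | $\gtrsim\varepsilon^{-7/2}$ |
| Algorithm 1 | $\asymp rW(\varepsilon)$ | $\asymp r\varepsilon^{-3}$ |
| Algorithm 2, with $s>1/2$ and $\ell_*=L+1$ | $\lesssim W(\varepsilon)$ | $\lesssim\varepsilon^{-3}$ |

Scalar control variates lose a power of $\varepsilon$ whenever $\gamma<4$. For $\gamma>2$, the total cost of Algorithm 2 is a constant number of high-fidelity solves, independently of $r$.

For $\gamma\ne2$ this cost is optimal, by Proposition 1 with $r=1$ and with $t$ of order $1$ or $\varepsilon$. For $\gamma<2$ and $s\le1/2$, the same proposition with $t=1/2$ shows that no bound $CW(\varepsilon)$ can hold uniformly in $r$.

Condition (8) follows from the mixed regularity commonly assumed in multilevel collocation. Suppose that the normalized errors $(u_\ell-u_0)/\Delta_\ell$ have expansions in uniformly bounded functions of $\theta$, with coefficient norms uniformly bounded in $\ell^p$ for some $p<1$. Truncating the expansions gives (8) with $s=1/p-1$, so $p<2/3$ suffices. Such expansions for parametric partial differential equations are studied in [4, 25]. Algorithm 2 uses neither the expansions nor the parametric coordinates.

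### 5.2 Two models

Let $L=\ell_*=1$ and $\varepsilon<\Delta_1$, as for a pair of full and simplified physics models. Under (2) alone, the optimal cost has order
$$
r\,\varepsilon^{-2}(\Delta_1^2c_0+c_1).
$$
Under (8) with $s>1/2$, adding $\lceil r^{1/(2s)}\rceil$ modes reduces the cost to order
$$
\varepsilon^{-2}(\Delta_1^2c_0+rc_1).
$$
The high-fidelity effort then depends only on $\Delta_1/\varepsilon$, even if the solution manifold has slowly decaying widths. This gives a rigorous setting in which a few high-fidelity snapshots support many modes, as was observed numerically in [1].

## 6 Conclusion

For every hierarchy with uniform error bounds, an $r$-dimensional POD space costs as much as $r$ multilevel means in the worst case. If the widths of the model errors decay like $k^{-s}$ with $s>1/2$, a few spare modes reduce this to the cost of one mean. Both bounds are attained with a single batch of independent snapshots. The results require known error bounds and do not count the cost of the linear algebra. The constants in the proofs are large and have not been optimized, and we have not tested the algorithms numerically.

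## Appendix A. Proofs

### A.1 Proof of Theorem 1

The case $\varepsilon>1/2$ is immediate from $\|u_0\|\le1$, so assume $\varepsilon\le1/2$.

*Cost.* Since $\Gamma\ge2^{-j}\sqrt{b_j}$ and $j\le q\le n$, each unrounded sample size is at least one. Rounding at most doubles it, and a sample on level $j$ costs at most $2b_j$. By (4), the total cost is at most
$$
4C_0r\sum_{q=1}^n2^{q+n}\Gamma^2\le8C_0r\,4^n\Gamma^2\le32C_0\,rW(\varepsilon).
$$

*Induction hypothesis.* Suppose that at the start of stage $q$, with $t=2^{-q}$,
$$
\mathsf B(S,\mathcal C)\le e_r+10t,\qquad|\sigma-e_r|\le10t. \tag{10}
$$
This holds for $q=1$. We condition on the earlier stages. By (10),
$$
\max\{\mathsf B(S,\mathcal C),\,20t\}\le\rho\le e_r+30t .
$$
By (B2), choose $U_0$ with $U_0U_0^*=\mathcal C$ and $\|U_0-S^{1/2}\|_{\rm HS}\le\rho$. Since $S$ has rank at most $r$ and $\|\Sigma^{-1/2}\|\le\sqrt r/\rho$,
$$
\mathbb E\|\Sigma^{-1/2}u_0\|^2=\|\Sigma^{-1/2}U_0\|_{\rm HS}^2\le\big(\|\Sigma^{-1/2}S^{1/2}\|_{\rm HS}+\sqrt r\big)^2\le4r. \tag{11}
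$$

Let $\mathcal C'$, $e'(Y)$ and $e_r'$ be the quantities of Section 2.1 with $w_q$ in place of $u_0$. Then $\mathbb E\widehat{\mathcal C}=\mathcal C'$. By (6) and (B1), for all subspaces $Y$,
$$
|e'(Y)-e(Y)|\le2t,\qquad\mathsf B(\mathcal C',\mathcal C)\le2t,\qquad\rho\le e_r'+32t. \tag{12}
$$
In particular, $\mathsf B(S,\mathcal C')\le\rho+2t\le1.1\rho$. We can thus choose $U$ with $UU^*=\mathcal C'$ such that
$$
\|U-S^{1/2}\|_{\rm HS}\le1.1\rho,\qquad\|\Sigma^{1/2}-S^{1/2}\|\le\rho/\sqrt r. \tag{13}
$$
The second bound follows directly from the definition of $\Sigma$.

*Sampling error.* Put $p_j=(w_j+w_{j-1})/2$ and $h_j=w_j-w_{j-1}$. Then
$$
w_j\otimes w_j-w_{j-1}\otimes w_{j-1}=p_j\otimes h_j+h_j\otimes p_j .
$$
By (6) and (11), $\|h_j\|\le6\cdot2^{-j}$ and $\mathbb E\|\Sigma^{-1/2}p_j\|^2\le4r$. Writing $\mathbb E_j$ for the sample average on level $j$, we have
$$
\widehat{\mathcal C}-\mathcal C'=\Sigma^{1/2}G+G^*\Sigma^{1/2},
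\qquad
G=\sum_{j=1}^q(\mathbb E_j-\mathbb E)\big[(\Sigma^{-1/2}p_j)\otimes h_j\big]. \tag{14}
$$
Independence gives
$$
\mathbb E\|G\|_{\rm HS}^2\le v:=144\,r\sum_{j=1}^q\frac{4^{-j}}{m_j}\le\frac{144}{C_02^{q+n}}.
$$

Let $P_0$ project onto the range of $S$, and put $T=\operatorname{tr}((I-P_0)(\widehat{\mathcal C}-\mathcal C'))$. Before centering, a sample on level $j$ contributes $2((I-P_0)p_j,h_j)$ to this trace. Moreover, $\|(I-P_0)p_j\|\le\rho\|\Sigma^{-1/2}p_j\|$. Hence $\mathbb ET^2\le4\rho^2v$.

Set $\eta=10^{-4}t$. By Markov's inequality, the bounds
$$
\|G\|_{\rm HS}\le\eta,\qquad|T|\le\eta\rho \tag{15}
$$
fail with probability at most $5v/\eta^2$. For $C_0$ large enough, this is at most $2^{q-n}/20$. These probabilities sum to at most $1/10$ over all stages. We assume (15) from now on.

*Uniform accuracy of the cost function.* Let $\dim Y\le r$. Since $(P_0-\Pi_Y)S^{1/2}=(I-\Pi_Y)S^{1/2}$ and $\|P_0-\Pi_Y\|_{\rm HS}\le\sqrt{2r}$, (13) gives
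$$
\|(P_0-\Pi_Y)\Sigma^{1/2}\|_{\rm HS}\le e'(Y)+1.1\rho+\sqrt2\rho .
$$
Split $I-\Pi_Y=(I-P_0)+(P_0-\Pi_Y)$. By (14), (15) and (12),
$$
|\widehat{\mathcal J}(Y)-e'(Y)^2|\le2\eta\,e'(Y)+7\eta\rho\le0.001\,t\,e'(Y)+0.03\,t^2 .
$$
It follows that $\widehat{\mathcal J}(Y)\le(e'(Y)+t/4)^2$. If $e'(Y)\ge t/4$, it also follows that
$$
\widehat{\mathcal J}(Y)\ge e'(Y)^2-t\,e'(Y)/4\ge(e'(Y)-t/4)^2.
$$
In all cases,
$$
|\hat e(Y)-e'(Y)|\le t/4,\qquad|\hat e(Y)-e(Y)|\le9t/4. \tag{16}
$$
The leading space $V$ minimizes $\hat e$. Hence $e'(V)\le e_r'+t/2$ and $|\hat e(V)-e_r|\le9t/4$.

*Accuracy of the new operator.* Let $P=\Pi_V$, $S_{\rm new}=P\widehat{\mathcal C}P$ and $X=P(U+G^*)$. By (14),
$$
S_{\rm new}-XX^*=P\big[(\Sigma^{1/2}-U)G+G^*(\Sigma^{1/2}-U)^*-G^*G\big]P .
$$
By (13), $\|P(\Sigma^{1/2}-U)\|_{\rm HS}\le2.1\rho$. Therefore $\|S_{\rm new}-XX^*\|_1\le4.2\rho\eta+\eta^2$. Also, (B2) gives $\mathsf B(XX^*,P\mathcal C'P)\le\eta$. Using (B3) and (12),
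$$
\mathsf B(S_{\rm new},P\mathcal C'P)^2\le8.4\rho\eta+4\eta^2\le9\rho\eta\le0.001\,t\,e_r'+0.03\,t^2 .
$$
Identity (1) now yields
$$
\mathsf B(S_{\rm new},\mathcal C')^2\le(e_r'+t/2)^2+0.001\,t\,e_r'+0.03\,t^2\le(e_r'+t)^2 .
$$
By (12), $\mathsf B(S_{\rm new},\mathcal C)\le e_r+5t$. Together with the bound on $\hat e(V)$, this proves (10) for the next stage.

At the last stage $t<2\varepsilon$. The bound just proved, together with (16) and (1), gives (9). ∎

### A.2 Proofs of Theorem 2 and Proposition 1

Both proofs use random models. Divide $[0,1]$ into $D$ equal cells. Given a hidden variable, draw the values $(u_0,\dots,u_L)$ independently for each cell from a law with finite support. As $D\to\infty$, the second-moment operator of the realized model converges in probability, in trace norm, to that of the law. The errors $e(V)$ then converge uniformly in $V$.

The information bounds below hold for every $D$. It therefore suffices to prove each claim for the errors under the law, with slack in the error and in the probability. Averaging then gives one fixed family of models for which the claim holds.

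**Proof of Theorem 2.** We use Assouad's method [23]. For $k\in\mathbb Z$, let $\delta_k$ be the length of the set
$$
\{t\in(0,1):\ 4^k\le c(\max\{t,\varepsilon\})<4^{k+1}\},
$$
and retain only the finitely many $k$ with $\delta_k>0$. Then
$$
\sum_k\delta_k=1,\qquad
\sum_{k:\,4^k>c_\ell}\delta_k\le\Delta_\ell,\qquad
\Lambda:=\sum_k\delta_k2^k\ge\tfrac12\varepsilon\sqrt{W(\varepsilon)}.
$$
Set $\beta_k=\varepsilon2^k/(4\Lambda)$. Then $\sum_k\delta_k\beta_k=\varepsilon/4$. Since $4^k\le c(\varepsilon)\le W(\varepsilon)$, we also have $\beta_k\le1/2$.

Take orthonormal vectors $v_{i,a}$ for $1\le i\le r$ and $a=\pm1$. The hidden variable $\omega$ is uniform on $\{\pm1\}^r$. Each cell receives a uniform label $(i,a)$ and, given the label, independent signs $\zeta_k$ with means $a\omega_i\beta_k$. For $\ell\le L$, set
$$
u_\ell=\Big(\frac12+\frac14\sum_{k:\,4^k\le c_\ell}\delta_k\zeta_k\Big)v_{i,a}.
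$$
These models are admissible.

The second moment of $\sum_k\delta_k\zeta_k$ does not depend on the sign $a\omega_i$. Hence $\mathcal C$ has one eigenvalue on all the vectors $v_{i,\omega_i}$, and an eigenvalue smaller by $\varepsilon/(16r)$ on all the vectors $v_{i,-\omega_i}$. Put $\pi_{i,a}=\|\Pi_Vv_{i,a}\|^2$. Since $\sum_{i,a}\pi_{i,a}\le r$,
$$
e(V)^2-e_r^2\ge\frac{\varepsilon}{16}Z,\qquad Z=\frac1r\sum_{i=1}^r(1-\pi_{i,\omega_i})\in[0,1]. \tag{17}
$$

Let a query of model $\ell$ reveal the label of the cell and all its signs with $4^k\le c_\ell$. This can only help the algorithm. Let $\mathbb P_\omega$ be the law of its transcript, and let $\omega^{(i)}$ be $\omega$ with coordinate $i$ reversed.

The Kullback–Leibler divergence between signs with means $\beta$ and $-\beta$ is at most $3\beta^2$ for $|\beta|\le1/2$. Each query concerns a single index $i$, and its newly revealed signs contribute at most
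$$
3\sum_{k:\,4^k\le c_\ell}\beta_k^2\le\frac{c_\ell\,\varepsilon^2}{4\Lambda^2}\le\frac{c_\ell}{W(\varepsilon)}.
$$
The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{(i)}})\le10^{-4}r$. By the Pinsker and Cauchy–Schwarz inequalities, the corresponding total variation distances sum to at most $0.01r$. Averaging over $\omega$ gives
$$
\mathbb E\sum_i\pi_{i,\omega_i}\le\mathbb E\sum_i\pi_{i,-\omega_i}+0.01r .
$$
Thus $\mathbb EZ\ge0.49$, and so $\mathbb P(Z\ge0.1)\ge0.43$. On this event, (17) and $e(V)+e_r\le2$ give $e(V)-e_r\ge\varepsilon/320$. ∎

**Proof of Proposition 1.** Let $p=\varepsilon^2/(t^2A_r)$, so that $p\le1/r$. Take $r$ mutually orthogonal families of $8N$ orthonormal vectors. The hidden variable consists of independent uniform choices $v_i$, one from each family.

Each cell has $u_0=t\,i^{-s}v_i$ with probability $p$ for each $i\le r$, and $u_0=0$ otherwise. Set $u_\ell=u_0$ if $\Delta_\ell\le t$, and $u_\ell=0$ otherwise. Then (2) and (8) hold, $e_r=0$, and $\mathbb E\|u_0\|^2=\varepsilon^2$.

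A query that can return a nonzero value costs at least $c(t)$, so there are at most $1/(8p)$ such queries. Each $v_i$ is therefore observed with probability at most $1/8$. Given a transcript in which it is not observed, $v_i$ is still uniform on its family. Since $\dim V\le N$, we obtain $\mathbb E\|\Pi_Vv_i\|^2\le1/8+1/8$.

The expected energy captured by $V$ is thus at most $\varepsilon^2/4$. By Markov's inequality, $e(V)^2\ge\varepsilon^2/2$ with probability at least $1/2$. ∎

### A.3 Proof of Theorem 3

We use the following theorem of Binev et al. [3]. If a compact subset of a Hilbert space has widths $d_i\le M'(i+1)^{-s}$ for all $i\ge0$, then each of its points lies within $C_sM'(i+1)^{-s}$ of the span of the first $i$ greedy selections.

Apply (8) to $x_j$ and $x_{j-1}$, and add the two approximating spaces. This shows that the values of $y_j$ have widths $d_i\le3\cdot2^sM\,2^{-j}(i+1)^{-s}$. We can therefore fix $C_1=C_1(s,M)$ such that, on any finite set of these values, the greedy error after $i$ steps is at most
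$$
g_j(i):=C_12^{-j}(i+1)^{-s}.
$$
By the choice of $k$, we have $g_j(k)\le\kappa2^{-j}$.

*The truncated part on one level.* For a new parameter $\theta\sim\mu$, let
$$
z_j=\|Qy_j(\theta)\|\,\mathbf 1\{\|Qy_j(\theta)\|>\kappa2^{-j}\}.
$$
We claim that, with probability taken over $\theta$ and the samples of step 2,
$$
\mathbb P\big(z_j>g_j(i)\big)\le\frac{i}{N_j+1}\qquad\text{for all integers }i\ge0. \tag{18}
$$
We use a leave-one-out argument, as is familiar from sample compression.

Let $i\le\min\{k,N_j\}$, and run the greedy selection on the $N_j$ samples together with $y_j(\theta)$. By exchangeability, the new point is among the first $i$ selections with probability $i/(N_j+1)$. Otherwise these selections coincide with those made without it. They then lie in $E$, so $\operatorname{dist}(y_j(\theta),E)\le g_j(i)$. This proves (18) for such $i$.

For $i>N_j$ the claim is trivial. For $k<i\le N_j$ it follows from the case $i=k$, because $z_j>0$ implies $z_j>g_j(k)$.

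*Summation over levels.* Let $f(x)=\min\{1,x^{-s}\}$. Taking $i=\lfloor\nu_jp\rfloor$ in (18) shows that the decreasing rearrangement of $z_j$ satisfies
$$
z_j^*(p)\le C_12^{-j}f(\nu_jp),\qquad0<p<1 .
$$
Put $s_0=\min\{s,3/4\}$. The integral $\int_0^\infty x^{-s_0}f(x)\,dx$ is finite because $s_0<1<s_0+s$. For $i\le j$, the Hardy–Littlewood inequality and $f(x)\le x^{-s_0}$ give
$$
\mathbb E[z_iz_j]\le C_1^22^{-i-j}\int_0^\infty(\nu_ip)^{-s_0}f(\nu_jp)\,dp
=C_{s,M}\,\frac{2^{-i}}{\sqrt{\nu_i}}\,\frac{2^{-j}}{\sqrt{\nu_j}}\Big(\frac{\nu_j}{\nu_i}\Big)^{s_0-1/2}.
$$
Since $\nu_j/\nu_i\le2^{i-j}$, the last factor decays geometrically in $j-i$. Therefore
$$
\mathbb E\Big(\sum_{j=1}^nz_j\Big)^2\le C_{s,M}\sum_{j=1}^n\frac{4^{-j}}{\nu_j}=\frac{C_{s,M}\,\varepsilon^2}{C_2}\le\frac{\varepsilon^2}{10}
$$
for $C_2$ large enough.

We have $\|Qx_n-x_n'\|\le\sum_jz_j$ and $\|u_0-x_n\|\le2\varepsilon$. By Markov's inequality, with probability at least $9/10$ over step 2,
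$$
\big(\mathbb E_\theta\|Qu_0-x_n'\|^2\big)^{1/2}\le3\varepsilon. \tag{19}
$$

*Accuracy and dimension.* Applying $Q$ to an optimal space for $u_0$ shows that the optimal $r$-dimensional error of $Qu_0$ is at most $e_r$. Under (19), that of $x_n'$ is at most $e_r+3\varepsilon$.

The models in step 4 are admissible by construction. By Theorem 1, with conditional probability at least $9/10$, the space $V'$ approximates $x_n'$ with root mean square error at most $e_r+13\varepsilon$. Since $\operatorname{dist}(u_0,V'+E)\le\operatorname{dist}(Qu_0,V')$, a second use of (19) gives $e(V)\le e_r+16\varepsilon$.

At most $\min\{\ell_*,n\}$ of the differences $y_j$ are not identically zero. Each contributes at most $k$ dimensions to $E$, which gives the dimension bound.

*Cost.* Here $b_0=c_{\ell_*}$ and $b_j=\max\{c(2^{-j}),b_0\}$. Hence $\Gamma\le2\varepsilon\sqrt{W(\varepsilon)}+\sqrt{b_0}$. Since $\nu_j\ge1$, step 2 costs at most $4C_2\varepsilon^{-2}\Gamma^2$.

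Evaluating $x_j'$ costs at most $b_0+\dots+b_j$. The cost profile $c'$ of the hierarchy in step 4 thus satisfies, before rescaling,
$$
\int_0^\infty\sqrt{c'(t)}\,dt\le2\sqrt{b_0}+2\kappa\sum_{j=1}^n2^{-j}\sum_{i=0}^j\sqrt{b_i}\le(2+2\kappa)\sqrt{b_0}+4\kappa\Gamma .
$$
By Theorem 1 and $r\kappa^2=C_1^2$, step 4 costs at most $C_{s,M}\,\varepsilon^{-2}(rb_0+\Gamma^2)$. Adding the two costs proves the theorem. ∎

### A.4 Proof of Proposition 2

Take orthonormal vectors $v,f_1,f_1',\dots,f_L,f_L'$. Let $F$ be an event of probability $\varepsilon^2$, and let $\xi(\theta)$ be uniform on $[0,1]$. Define
$$
u_0=\mathbf 1_F\,v,\qquad u_\ell=u_0+\Delta_\ell\big(\sqrt\xi\,f_\ell+\sqrt{1-\xi}\,f_\ell'\big).
$$
These models are admissible, and $e_1=0$. Put
$$
Z_\ell=\sum_ia_{\ell i}\,\xi(\theta_i),\qquad
R_\ell=\sum_ia_{\ell i}\,\mathbf 1_F(\theta_i)\,u_\ell(\theta_i),\qquad
|a_\ell|^2=\sum_ia_{\ell i}^2 .
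$$
Since $\sum_ia_{\ell i}=0$, the diagonal entries of $\mathcal C_{\rm mf}$ at $f_\ell$ and $f_\ell'$ are $\pm\alpha_\ell\Delta_\ell^2Z_\ell$. Its largest eigenvalue therefore satisfies
$$
\lambda_1\ge|\alpha_\ell|\,\Delta_\ell^2\,|Z_\ell|\qquad\text{for }1\le\ell\le L. \tag{20}
$$

Call a model *fine* if $\Delta_\ell\le K\sqrt\varepsilon$. The budget gives $m_\ell\le1/(10\varepsilon^2)$ for every fine model. Because the samples are nested, with probability at least $9/10$ no sample of a fine model lies in $F$. In that case all high-fidelity snapshots vanish, and $R_\ell=0$ for all fine models.

For the other models, set $\tau_\ell=(\varepsilon/\Delta_\ell^2)^{1/3}$. These numbers decay geometrically and are below $K^{-2/3}$. We fix the universal constant $K$ so that their sum is at most $1/50$.

Hyperplane sections of the unit cube have volume at most $\sqrt2$ [2]. Thus $Z_\ell$ has a density bounded by $\sqrt2/|a_\ell|$. Also, $R_\ell$ has mean zero and $\mathbb E\|R_\ell\|^2\le2\varepsilon^2|a_\ell|^2$. Hence
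$$
\mathbb P\big(|Z_\ell|\le\tau_\ell|a_\ell|\big)\le3\tau_\ell,\qquad
\mathbb P\big(\|R_\ell\|\ge\varepsilon|a_\ell|/\tau_\ell\big)\le2\tau_\ell^2 .
$$
Outside an event of probability at most $1/10$, we therefore have $\|R_\ell\|\le\tau_\ell\Delta_\ell^2|Z_\ell|$ for all these models.

Neither exceptional event depends on the weights. Outside them, (20) gives, for every $\alpha$,
$$
\|\mathcal C_{\rm mf}v\|=\Big\|\sum_\ell\alpha_\ell R_\ell\Big\|\le\lambda_1\sum_\ell\tau_\ell\le\frac{\lambda_1}{50}.
$$

If $\alpha=0$, then $\mathcal C_{\rm mf}=0$, no mode is returned, and $e(V)=\varepsilon$. Otherwise $\lambda_1>0$, since almost surely no $Z_\ell$ vanishes. Negative eigenvalues are replaced by zero because the high-fidelity snapshots vanish. The first mode is therefore a unit eigenfunction $v_1$ for $\lambda_1$, and
$$
|(v_1,v)|=\frac{|(v_1,\mathcal C_{\rm mf}v)|}{\lambda_1}\le\frac1{50}.
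$$
It follows that $e(V)^2=\varepsilon^2\big(1-(v_1,v)^2\big)\ge\varepsilon^2/4$. ∎
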